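# THE ACTION FUNCTIONAL OF PROJECTED STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

# BY A DIRECT CHANGE OF MEASURE

Consider the recursion $X^\varepsilon_{n+1}=\Pi_G(X^\varepsilon_n+\varepsilon b(X^\varepsilon_n,\xi_n))$ on a compact convex set $G$. Suppose that $b$ is bounded and Lipschitz in the state, and that block sums of the noise have a differentiable limiting logarithmic moment generating function. We give a short, self-contained proof of the theorem of Kushner and Dupuis that the interpolated iterates obey a large deviations principle on finite time intervals, uniformly in the initial point. Restricting the dual variable in the Legendre transform to a compact set yields a single exponent, which gives both the upper and the lower bound. Neither the Skorokhod map nor any earlier large deviations theorem is used. The original assumptions of non-degeneracy, continuity of the effective domains, and regularity of the boundary are not needed.

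*AMS Subject Classification.* Primary 62L20; Secondary 60F10.

*Key words:* Projected algorithms, action functional, change of measure, convex duality.

## 1. Introduction.

Let $G\subset R^r$ be non-empty, compact and convex, and write $\Pi_G$ for the nearest point map onto $G$. We study

$$X^\varepsilon_{n+1}=\Pi_G\big(X^\varepsilon_n+\varepsilon b(X^\varepsilon_n,\xi_n)\big),\qquad X_0^\varepsilon=x\in G. \tag{1.1}$$

Kushner and Dupuis (1986, Theorem 1) found the action functional for (1.1), with full details in Dupuis and Kushner (1987). Their argument extends that of Freidlin (1978). It passes through three auxiliary processes, removes a time discretization by approximating the action, and proves lower semi-continuity separately. The difficulty is that the local cost can be infinite, and can jump at $\partial G$.

The closest later work known to us is Dupuis (1987), which treats convex constraints through the Skorokhod problem, in the line of Anderson and Orey (1976) and Tanaka (1979). (We describe the two 1987 papers from memory.) That route requires a path space large deviations theorem for the unconstrained input, existence and continuity of the reflection map, a comparison of that map with (1.1), and an identification of the resulting rate. Weak convergence proofs are available for other models; see Ren, Xu and Zhang (2010) for multivalued diffusions, and Hult, Lindhe, Nyquist and Wu (2025) for unprojected algorithms.

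The proof below needs none of these steps. Given a path $\phi$, we maximize $\alpha'\dot\phi-H(\alpha,\phi)$, where $H$ is the limiting logarithmic moment generating function, over the compact set $\alpha\in\lambda(\phi-G)$ only. For such $\alpha$, the projection can only help in Chebyshev's inequality, and this gives the upper bound. The first order condition for the maximum shows that, when the noise is tilted by the same $\alpha$, the algorithm follows $\phi$ to within $O(\lambda^{-1/2})$. This gives the lower bound.

The ingredients are classical. The tilting is Cramér's, in the form used by Gärtner (1977) and Ellis (1984). Freezing the state along $\phi$ comes from Freidlin (1978), and the estimate of $|x^\varepsilon-\phi|^2$ is of the kind used by Tanaka (1979). The function $g$ below is the gap function of Auslender (1976). Its integral is a functional of the type of Brezis and Ekeland (1976), which Portinale and Stefanelli (2019) use as a penalty in optimal control. Section 5 is the standard passage from local to global bounds (Dembo and Zeitouni, 1998, Section 4.1). Our contribution is to combine them through the identity (4.2).

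Section 2 gives the assumptions and Section 3 the results. The proof occupies Sections 4 and 5. We do not take up the mean escape time or the decreasing gain algorithm, which Kushner and Dupuis also discuss.

## 2. Assumptions.

A prime denotes transpose. The law of $\{\xi_n\}$ does not depend on $\varepsilon$ or on the initial point. We use two conditions.

**(A1)** There are constants $M,K$ such that the random vectors $b(x,\xi_n)$ satisfy

$$|b(x,\xi_n)|\le M,\qquad |b(x,\xi_n)-b(y,\xi_n)|\le K|x-y|,\qquad x,y\in G,\ n\ge0 .$$

**(A2)** There is a real function $H(\alpha,x)$, continuously differentiable in $\alpha$, such that for all $m\ge1$, $\alpha_i\in R^r$ and $x_i\in G$,

$$\lim_N\frac1N\log E\exp\sum_{i=0}^{m-1}\alpha_i'\sum_{j=iN}^{iN+N-1}b(x_i,\xi_j)=\sum_{i=0}^{m-1}H(\alpha_i,x_i). \tag{2.1}$$

Condition (A2) is (2.1) of Kushner and Dupuis (1986). Condition (A1) is their assumption of bounded noise and uniformly Lipschitz $b$. As in their paper, bounded noise is understood to make $b(x,\xi_n)$ bounded, which is automatic when $b$ is locally bounded.

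Taking $m=1$ shows that $H(\cdot,x)$ is convex, that $H(0,x)=0$, and that

$$|H(\alpha,x)-H(\tilde\alpha,\tilde x)|\le M|\alpha-\tilde\alpha|+K|\alpha||x-\tilde x|. \tag{2.2}$$

In particular the gradient satisfies $|H_\alpha|\le M$. The dual $L(v,x)=\sup_\alpha[\alpha'v-H(\alpha,x)]$ is non-negative, lower semi-continuous (l.s.c.), and infinite for $|v|>M$. By convexity,

$$L(u,x)=\alpha'u-H(\alpha,x)\qquad\text{when } u=H_\alpha(\alpha,x). \tag{2.3}$$

Fix $T>0$. Let $C[0,T]$ be the space of continuous $G$-valued paths with the uniform distance $d$, and let $C_x[0,T]$ consist of those starting at $x$. Put

$$\Pi_G(x,v)=\lim_{\Delta\downarrow0}\frac{\Pi_G(x+\Delta v)-x}{\Delta},\qquad L_G(\beta,x)=\inf\{L(v,x):\Pi_G(x,v)=\Pi_G(x,\beta)\}.$$

Define

$$S_G(T,\phi)=\int_0^TL_G(\dot\phi(t),\phi(t))\,dt$$

if $\phi$ is absolutely continuous, and $S_G(T,\phi)=\infty$ if it is not.

## 3. Main results.

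Let $x^\varepsilon(\cdot)$ be linear on each $[n\varepsilon,n\varepsilon+\varepsilon]$, with $x^\varepsilon(n\varepsilon)=X_n^\varepsilon$. The subscript in $P_x$ indicates the initial point. Write $\Phi_x(s)=\{\phi\in C_x[0,T]:S_G(T,\phi)\le s\}$.

**THEOREM 1.** *Assume (A1) and (A2). Then $S_G(T,\cdot)$ is l.s.c. on $C[0,T]$ and each $\Phi_x(s)$, $s<\infty$, is compact. For $x\in G$ and any Borel set $A\subset C_x[0,T]$, with interior $A^0$ and closure $\bar A$ in that space,*

$$-\inf_{A^0}S_G(T,\cdot)\le\liminf_{\varepsilon\to0}\varepsilon\log P_x\{x^\varepsilon\in A\}\le\limsup_{\varepsilon\to0}\varepsilon\log P_x\{x^\varepsilon\in A\}\le-\inf_{\bar A}S_G(T,\cdot). \tag{3.1}$$

*The estimates are uniform in $x$, in the sense of Freidlin and Ventsell (1984): for $\delta>0$ and $0\le s<\infty$,*

$$\liminf_{\varepsilon\to0}\ \inf_{x\in G}\ \inf_{\phi\in\Phi_x(s)}\big[\varepsilon\log P_x\{d(x^\varepsilon,\phi)<\delta\}+S_G(T,\phi)\big]\ge0, \tag{3.2}$$

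$$\limsup_{\varepsilon\to0}\ \sup_{x\in G}\ \varepsilon\log P_x\{d(x^\varepsilon,\Phi_x(s))\ge\delta\}\le-s. \tag{3.3}$$

**Remarks.** Kushner and Dupuis also assume that $G$ has interior points and is given by finitely many smooth inequalities, that the averaged drift exists uniformly, that the limiting covariance is uniformly positive definite, and that the sets $\{v:L(v,x)<\infty\}$ vary continuously with $x$. None of this is used here. For non-measurable $A$, the same proof gives (3.1) with inner and outer probabilities.

## 4. The Local Estimates.

We abbreviate $S_G(T,\phi)$ to $S_G(\phi)$. Let $\rho$ be the diameter of $G$, and let $\mathcal C_M$ be the compact set of $M$-Lipschitz paths in $C[0,T]$. Since $\Pi_G$ is non-expansive, $x^\varepsilon\in\mathcal C_M$.

### A restricted Legendre transform.

For $x\in G$ and $\lambda>0$ define the continuous, non-negative functions

$$g(w,x)=\max_{y\in G}w'(y-x),\qquad L_\lambda(\beta,x)=\max_{\alpha\in\lambda(x-G)}[\alpha'\beta-H(\alpha,x)]. \tag{4.1}$$

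Thus $g(w,x)=0$ exactly when $w$ is an outward normal to $G$ at $x$, the zero vector included.

**LEMMA 1.** *(a) If $\alpha$ attains the maximum in (4.1) and $u=H_\alpha(\alpha,x)$, then*

$$L_\lambda(\beta,x)=L(u,x)+\lambda g(u-\beta,x). \tag{4.2}$$

*(b) If $\phi\in C[0,T]$ is absolutely continuous, then $S_\lambda(\phi):=\int_0^TL_\lambda(\dot\phi,\phi)\,dt$ increases to $S_G(\phi)$ as $\lambda\uparrow\infty$. Moreover, $S_G=\infty$ outside $\mathcal C_M$.*

**Proof.** (a) The maximized function has gradient $\beta-u$ at $\alpha$. Hence $\alpha$ also maximizes $a\mapsto a'(\beta-u)$ on the convex set $\lambda(x-G)$. This says that $\alpha'(\beta-u)=\lambda g(u-\beta,x)$. Now add (2.3).

(b) The convex sets $\lambda(x-G)$ contain $0$, so they increase with $\lambda$. We first show that

$$L_\lambda(\beta,x)\uparrow\inf\{L(v,x):g(v-\beta,x)=0\}. \tag{4.3}$$

If $g(v-\beta,x)=0$, then $\alpha'\beta\le\alpha'v$ for all $\alpha\in\lambda(x-G)$, so $L_\lambda(\beta,x)\le L(v,x)$. Conversely, suppose that $\ell=\lim_\lambda L_\lambda(\beta,x)$ is finite. The vectors $u$ of (a) are bounded, so they have a cluster point $v$ as $\lambda\to\infty$. By (4.2), $g(v-\beta,x)=0$ and $L(v,x)\le\ell$. This proves (4.3).

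Next, $[\Pi_G(x+\Delta v)-x]/\Delta$ is the projection of $v$ onto $(G-x)/\Delta$. These sets increase as $\Delta\downarrow0$, so $\Pi_G(x,v)$ is the projection of $v$ onto the closure $V$ of their union, a convex cone.

Let $x=\phi(t)$ and $\beta=\dot\phi(t)$ at a point of differentiability $t\in(0,T)$. The difference quotients on the two sides of $t$ show that $\pm\beta\in V$. Hence $\Pi_G(x,\beta)=\beta$ and $V-\beta=V$, and therefore

$$\Pi_G(x,v)=\beta\iff(v-\beta)'w\le0\ \text{ for all }w\in V\iff g(v-\beta,x)=0 .$$

So the right side of (4.3) is $L_G(\beta,x)$, and monotone convergence applies. Finally, $|\Pi_G(x,v)|\le|v|$, so $L_G(\beta,x)=\infty$ if $|\beta|>M$. ∎

### The noise along a path.

Fix $\phi\in\mathcal C_M$, write $\langle\gamma,v\rangle=\int_0^T\gamma'v\,dt$, and put

$$v^\varepsilon(t)=b(\phi(t),\xi_{\lfloor t/\varepsilon\rfloor}).$$

This function does not depend on the initial point of (1.1).

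**LEMMA 2.** *For every bounded measurable $\gamma:[0,T]\to R^r$,*

$$\Lambda^\varepsilon(\gamma):=\varepsilon\log E\,e^{\langle\gamma,v^\varepsilon\rangle/\varepsilon}\ \longrightarrow\ \Lambda(\gamma):=\int_0^TH(\gamma,\phi)\,dt .$$

**Proof.** By (A1) and (2.2), replacing $(\gamma,\phi)$ by $(\tilde\gamma,\tilde\phi)$ changes either side by at most

$$M\int_0^T|\gamma-\tilde\gamma|\,dt+K\sup_t|\phi-\tilde\phi|\int_0^T|\gamma|\,dt.$$

It is therefore enough to treat step functions with values $\alpha_i,x_i$ on $[i\Delta,i\Delta+\Delta)$, where $\Delta=T/m$. Put $N=\lfloor\Delta/\varepsilon\rfloor$. Since $|i\Delta/\varepsilon-iN|\le m$ for $i\le m$, the exponent $\langle\gamma,v^\varepsilon\rangle/\varepsilon$ differs from the one in (2.1) by at most $2mM\sum_i|\alpha_i|$. As $\varepsilon N\to\Delta$, the result follows from (2.1). ∎

The recursion enters through one inequality. For $n\varepsilon<t<n\varepsilon+\varepsilon$ and $y\in G$, the nearest point property gives

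$$\big(b(X_n^\varepsilon,\xi_n)-\dot x^\varepsilon(t)\big)'(y-X^\varepsilon_{n+1})\le0 .$$

Both $X_n^\varepsilon$ and $X_{n+1}^\varepsilon$ lie within $M\varepsilon$ of $x^\varepsilon(t)$. With $c=2M^2+KM\rho$, it follows from (A1) that, at these times $t$,

$$(v^\varepsilon-\dot x^\varepsilon)'(y-x^\varepsilon)\le K|x^\varepsilon-\phi|\,|y-x^\varepsilon|+c\varepsilon\qquad\text{for all }y\in G. \tag{4.4}$$

### The two bounds.

**LEMMA 3.** *Let $\phi\in\mathcal C_M$.*

*(a) For each $a<S_G(\phi)$ there is $\delta>0$ such that*

$$\limsup_{\varepsilon\to0}\ \varepsilon\log\sup_{x\in G}P_x\{d(x^\varepsilon,\phi)<\delta\}\le-a .$$

*(b) For each $\delta>0$ there is $\kappa>0$ such that*

$$\liminf_{\varepsilon\to0}\ \varepsilon\log\inf_{x\in G,\ |x-\phi(0)|\le\kappa}P_x\{d(x^\varepsilon,\phi)<\delta\}\ge-S_G(\phi).$$

**Proof.** Given $\lambda$, let $\alpha(t)=\lambda(\phi(t)-z(t))$, with $z(t)\in G$, attain the maximum that defines $L_\lambda(\dot\phi(t),\phi(t))$. A continuous function of $(p,z)$, with $z$ in the compact set $G$, has a maximizer $z(p)$ that is Borel in $p$; the lexicographically least one will do. So we may take $\alpha$ measurable, and it is bounded. Put $u(t)=H_\alpha(\alpha(t),\phi(t))$. By (2.3) and Lemma 1,

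$$\langle\alpha,\dot\phi\rangle-\Lambda(\alpha)=S_\lambda(\phi), \tag{4.5}$$

$$\langle\alpha,u\rangle-\Lambda(\alpha)\le S_G(\phi),\qquad\int_0^Tg(u-\dot\phi,\phi)\,dt\le S_G(\phi)/\lambda. \tag{4.6}$$

(a) Choose $\lambda$ with $S_\lambda(\phi)>a$. Take $y=z(t)$ in (4.4). On the event $d(x^\varepsilon,\phi)<\delta$ we get

$$(v^\varepsilon-\dot x^\varepsilon)'(z-\phi)\le(K\rho+2M)\delta+c\varepsilon.$$

Multiplying by $-\lambda$ and integrating,

$$\langle\alpha,v^\varepsilon\rangle\ge\langle\alpha,\dot x^\varepsilon\rangle-\lambda T[(K\rho+2M)\delta+c\varepsilon].$$

The map $\psi\mapsto\langle\alpha,\dot\psi\rangle$ is continuous on $\mathcal C_M$. This is clear for a step function $\alpha$, and follows in general by approximation in $L^1$, since $|\dot\psi|\le M$. By (4.5), $\langle\alpha,\dot\phi\rangle>\Lambda(\alpha)+a$. So for small $\delta$ and $\varepsilon$, and for every initial point, the event implies $\langle\alpha,v^\varepsilon\rangle\ge\Lambda(\alpha)+a$. By Chebyshev's inequality its probability is at most

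$$\exp\big([\Lambda^\varepsilon(\alpha)-\Lambda(\alpha)-a]/\varepsilon\big),$$

and Lemma 2 gives (a).

(b) We may suppose that $S_G(\phi)<\infty$. Choose $\lambda$ with $2e^{2KT}S_G(\phi)/\lambda<\delta^2$. Set

$$h=x^\varepsilon-\phi,\qquad W^\varepsilon(t)=\int_0^t(v^\varepsilon-u)\,ds,\qquad\|W^\varepsilon\|=\max_{t\le T}|W^\varepsilon(t)|.$$

Take $y=\phi(t)$ in (4.4). Since $x^\varepsilon(t)\in G$, we also have $h'(u-\dot\phi)\le g(u-\dot\phi,\phi)$. Thus, almost everywhere,

$$\begin{aligned}h'\dot h&=h'(\dot x^\varepsilon-v^\varepsilon)+h'(v^\varepsilon-u)+h'(u-\dot\phi)\\&\le K|h|^2+c\varepsilon+h'\dot W^\varepsilon+g(u-\dot\phi,\phi).\end{aligned}$$

Integration by parts gives $|\int_0^th'\dot W^\varepsilon ds|\le(\rho+2MT)\|W^\varepsilon\|$. By (4.6) and Gronwall's inequality,

$$d(x^\varepsilon,\phi)^2\le e^{2KT}\Big[|x-\phi(0)|^2+2cT\varepsilon+2(\rho+2MT)\|W^\varepsilon\|+2S_G(\phi)/\lambda\Big].$$

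Hence there is $\kappa>0$ such that $d(x^\varepsilon,\phi)<\delta$ whenever $|x-\phi(0)|$, $\varepsilon$ and $\|W^\varepsilon\|$ are all at most $\kappa$.

It remains to bound $P\{\|W^\varepsilon\|\le\kappa\}$ from below. Define the probability measure

$$dQ^\varepsilon=\exp\big([\langle\alpha,v^\varepsilon\rangle-\Lambda^\varepsilon(\alpha)]/\varepsilon\big)\,dP .$$

For bounded measurable $\gamma$ and $\eta,\theta>0$, Chebyshev's inequality and Lemma 2 give

$$\limsup_{\varepsilon\to0}\varepsilon\log Q^\varepsilon\{\langle\gamma,v^\varepsilon-u\rangle\ge\eta\}\le\Lambda(\alpha+\theta\gamma)-\Lambda(\alpha)-\theta\langle\gamma,u\rangle-\theta\eta .$$

By the definition of $u$ and bounded convergence, the right side is $o(\theta)-\theta\eta$, which is negative for small $\theta$. Applying this to $\pm\gamma$, we see that $\langle\gamma,v^\varepsilon-u\rangle\to0$ in $Q^\varepsilon$-probability.

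In particular this holds for $\gamma=\alpha$ and for each coordinate of $W^\varepsilon(t)$. Since $W^\varepsilon$ is $2M$-Lipschitz, it also holds for $\|W^\varepsilon\|$. So for each $\eta>0$ the event

$$B^\varepsilon=\{\|W^\varepsilon\|\le\kappa,\ \langle\alpha,v^\varepsilon-u\rangle\le\eta\}$$

satisfies $Q^\varepsilon(B^\varepsilon)\to1$. Also,

$$P(B^\varepsilon)\ge Q^\varepsilon(B^\varepsilon)\exp\big([\Lambda^\varepsilon(\alpha)-\langle\alpha,u\rangle-\eta]/\varepsilon\big).$$

Lemma 2 and (4.6) give $\liminf\varepsilon\log P\{\|W^\varepsilon\|\le\kappa\}\ge-S_G(\phi)-\eta$. Let $\eta\downarrow0$. ∎

## 5. Lower Semi-continuity and the Proof of Theorem 1.

**Lower semi-continuity.** Since $S_G=\infty$ outside the closed set $\mathcal C_M$, it suffices to work in $\mathcal C_M$. Let $a<S_G(\phi)$, and take $\delta$ from Lemma 3(a). If $d(\psi,\phi)<\delta$, then a small ball about $\psi$ lies in the $\delta$-ball about $\phi$. Lemma 3(b), applied to $\psi$ with $x=\psi(0)$, then forces $S_G(\psi)\ge a$. So $S_G$ is l.s.c. Each $\Phi_x(s)$ is therefore a closed subset of $\mathcal C_M$, and is compact.

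**The bounds (3.1).** For the lower bound, apply Lemma 3(b) to each $\phi\in A^0$ of finite action.

For the upper bound, let $F\subset C[0,T]$ be closed and let $a<\inf_FS_G$. Finitely many of the balls given by Lemma 3(a) cover the compact set $F\cap\mathcal C_M$. Since $x^\varepsilon\in\mathcal C_M$, adding their probabilities and letting $a\uparrow\inf_FS_G$ gives

$$\limsup_{\varepsilon\to0}\ \sup_{x\in G}\ \varepsilon\log P_x\{x^\varepsilon\in F\}\le-\inf_FS_G. \tag{5.1}$$

Take $F=\bar A$.

**Uniformity.** Suppose that (3.2) fails along $\varepsilon_n\to0$ and $\phi_n\in\Phi_{x_n}(s)$. By compactness we may assume that $\phi_n\to\phi\in\mathcal C_M$. Then $x_n\to\phi(0)$ and $S_G(\phi)\le\liminf S_G(\phi_n)$. For large $n$ the $\delta$-ball about $\phi_n$ contains the $\delta/2$-ball about $\phi$, and Lemma 3(b) gives a contradiction.

For (3.3), let $F$ be the closure of $\{\psi:d(\psi,\Phi_{\psi(0)}(s))\ge\delta\}$. By (5.1), it is enough to show that no $\phi$ with $S_G(\phi)\le s$ belongs to $F$. For such $\phi$, and every $y\in G$ close enough to $\phi(0)$, Lemma 3(b) and the upper bound in (3.1) give

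$$\inf\{S_G(\psi):\psi\in C_y[0,T],\ d(\psi,\phi)\le\delta/2\}\le s .$$

The infimum is attained, because the level sets are compact. Hence $d(\phi,\Phi_y(s))\le\delta/2$. It follows that $d(\psi,\Phi_{\psi(0)}(s))<\delta$ for all $\psi$ near $\phi$, so $\phi\notin F$. This completes the proof of Theorem 1. ∎
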